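# A Short Proof of the Normalized Cut Bound for Density Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the $\sigma$-expansion of a density cluster has small normalized cut in the $r$-neighborhood graph of an i.i.d. sample, for every $r<\sigma$. We assume a lower bound on the density, a low-noise condition, separation from other clusters, and that the expansion carries at most half of the population volume. This is the main theorem of the manuscript *Local Spectral Clustering of Density Upper Level Sets*, with the same constant, after three corrections: we add the volume condition, repair the low-noise term, and change the sample size in a degenerate range. Examples show that the printed statement fails on each count. The proof uses one volume comparison and one exponential moment.

## 1. Introduction

Let $\mathbf X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ be drawn independently from a density $f$, and join two points when their distance is at most $r$. Local spectral algorithms such as personalized PageRank search this graph for a set that few edges leave (Andersen et al., 2006; Zhu et al., 2013). The classical statistical target is instead a *density cluster*, a connected component $A$ of $\{f\ge\tau\}$ (Hartigan, 1981). A bound on the normalized cut $\Phi_{n,r}$ of the sample points near $A$ connects the two.

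**The cut bound.** Theorem 1 of Anonymous (n.d.), hereafter *the manuscript*, is such a bound, and it is the only theorem stated there. In the notation of Section 2, it asserts the following under conditions (A1)–(A3), for $r<\sigma$ and $\epsilon>0$. If

$$n\ \ge\ \log(2/\delta)\Big(\frac{1+\epsilon/2}{2m}\Big)^2,\qquad m:=\tau_\sigma^2\,\nu(A_\sigma)\,\nu_d\,(r/2)^d,\tag{1}$$

then with probability at least $1-\delta$,

$$\frac{\Phi_{n,r}(A_\sigma[\mathbf X])}{r}\ \le\ C_\sigma\,\frac{\tau}{\tau_\sigma}\,\frac{\tau_\sigma-\frac{r^{\gamma+1}}{\gamma+1}}{\tau_\sigma}+\epsilon,\qquad C_\sigma:=\frac{2^{2d+1}d}{\sigma}.\tag{2}$$

**Three corrections.** As printed, this assertion is false. First, $A_\sigma$ must be assumed to be the smaller side of the cut. Second, $r^{\gamma+1}$ should read $C_1r^\gamma$, where $C_1$ is the low-noise constant. Both changes appear in the later version of the work (Green et al., 2019). Third, the sample size (1) can be too small when the right side of (2) is close to zero.

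### 1.1. Summary of results

Assume (A1)–(A3) and the balance condition (B) of Section 2.

1. We prove (2), with $C_1r^\gamma$ in place of $r^{\gamma+1}$, for all $r<\sigma$ and with the same constant $C_\sigma$. Our sample size is linear in $1/m$ and at most linear in $1/\epsilon$.
2. The printed sample size (1) suffices whenever the corrected bound is at least $4/\sigma$, which is automatic for $\gamma\ge1$. If $r\le C_1/2$, then (1) implies (2) exactly as printed.

The proof compares edges that leave $A_\sigma$ with edges that stay inside it. A leaving edge ends in a thin shell around $A_\sigma$, while an edge whose *midpoint* lies in $A_{\sigma-r/2}$ stays inside. The fact that $\nu(A_s)/s^d$ is non-increasing controls both volumes. We then pass to the sample through the single signed sum $\mathrm{cut}-\beta\,\mathrm{vol}$, so neither the cut nor the volume is estimated on its own.

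**Organization.** Section 2 gives the assumptions, Section 3 the theorem, and Section 4 the counterexamples. The complete proof is in Appendix A.

### 1.2. Related work

The manuscript contains no proof. The closest work is Green et al. (2019, Theorem 3), a preprint later revised as Green et al. (2021). It establishes the corrected bound for $r\le\sigma/(2d)$, with $C_\sigma$ replaced by a universal multiple of $d/\sigma$. We keep its plan of bounding the cut through the low-noise condition and the volume through the minimum density.

As we recall that argument (we have not rechecked its appendix), it also starts from a volume bound for expansions. It then has three further steps, each of which we replace.

- It bounds the mass of the shell by slicing it into layers and taking a limit of Riemann sums. We use one layer-cake identity.
- It bounds $\nu(B(x,r)\cap A_\sigma)$ pointwise by estimating spherical caps. We substitute the midpoint, which handles every $r<\sigma$ at once. The journal version, as we recall, discards a boundary layer instead, again for $r$ of order $\sigma/d$.
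- It concentrates the cut and the volumes separately and recombines them in a ratio. We compute one exponential moment of a three-valued variable.

The individual tools are classical. The monotonicity of $\nu(A_s)/s^d$ goes back to Kneser (1951) and Stachó (1976); see Fradelizi & Marsiglietti (2014, Proposition 2.1), and Nayar (2021) for the resulting sharp perimeter bound. We include the nearest-point proof and claim no novelty for it. Averaging over matchings is due to Hoeffding (1963). The use of expanded clusters follows Chaudhuri & Dasgupta (2010).

## 2. Cluster quality and assumptions

The distribution $P$ has a continuous density $f$ on a compact set $\mathcal X\subset\mathbb R^d$, and $f=0$ off $\mathcal X$. We write $\nu$ for Lebesgue measure, $\nu_d$ for the volume of the unit ball, and $\rho$ for Euclidean distance between points or sets. Let $A_s=\{x:\rho(x,A)\le s\}$ and $S[\mathbf X]=S\cap\mathbf X$.

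**Normalized cut.** For $S\subset\mathbb R^d$, let $\mathrm{cut}(S)$ count the edges with exactly one end in $S$, and let $\mathrm{vol}(S)$ be the sum of the degrees of the points of $S[\mathbf X]$. Then

$$\Phi_{n,r}(S[\mathbf X])=\frac{\mathrm{cut}(S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(S^c)\}}\in[0,1],$$

with $0/0=0$.

**Edge probabilities.** For measurable $S$, define

$$p(S)=\mathbb P\big(x_1\in S,\ x_2\notin S,\ \|x_1-x_2\|\le r\big),$$

$$q(S)=\mathbb P\big(x_1\in S,\ x_2\in S,\ \|x_1-x_2\|\le r\big).$$

Note that $p(S)=p(S^c)$. The *population volume* of $S$ is $p(S)+q(S)$.

### 2.1. Well-conditioned clusters

Fix $\tau,\gamma>0$ and $0<r<\sigma$. Let $A$ be a connected component of $\{f\ge\tau\}$, so that $A$ is compact. The manuscript's conditions are as follows.

- **(A1) Minimum density.** $\inf_{A_\sigma}f=\tau_\sigma>0$.
- **(A2) Low noise.** For some $C_1>0$, every $y\in\mathcal X$ with $0<\rho(y,A_\sigma)\le\sigma$ satisfies $f(y)\le\tau_\sigma-C_1\rho(y,A_\sigma)^\gamma$.
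- **(A3) Separation.** Distinct components of $\{f\ge\tau\}$ are more than $\sigma$ apart.

Throughout, we take $C_1r^\gamma\le\tau_\sigma$. This is automatic if $\mathcal X$ has a point at distance between $r$ and $\sigma$ from $A_\sigma$, and otherwise it is arranged by lowering $C_1$. The inequality in (A2) then holds for all $y\in\mathbb R^d$ with $0<\rho(y,A_\sigma)\le r$.

We add the volume condition of Green et al. (2019).

- **(B) Balance.** The population volume of $A_\sigma$ is at most that of its complement. Equivalently, $q(A_\sigma)\le q(A_\sigma^c)$.

Finally, put

$$\kappa:=\frac{\tau}{\tau_\sigma}\cdot\frac{\tau_\sigma-\frac{C_1r^\gamma}{\gamma+1}}{\tau_\sigma}.$$

By (A3), $f<\tau$ on the nonempty set $A_\sigma\setminus A$. Hence $\tau_\sigma<\tau$ and $\kappa\ge\gamma/(\gamma+1)$.

## 3. Normalized cut of density level sets

**Theorem 1.** *Assume (A1)–(A3) and (B), with $0<r<\sigma$. Let $\delta\in(0,1)$ and*

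$$\beta\ \ge\ 4d\Big(1+\frac r\sigma\Big)^{2d-1}\,\frac r\sigma\,\kappa.\tag{3}$$

*Then $\Phi_{n,r}(A_\sigma[\mathbf X])\le\beta$ with probability at least $1-\delta$, provided that either*

- *(a) $n\ge 1+\dfrac{e\log(2/\delta)}{\beta m}$, or*
- *(b) $\beta\ge 4r/\sigma$ and $n\ge\dfrac{\log(2/\delta)}{(2m)^2}$.*

Since $4d\cdot2^{2d-1}=2^{2d+1}d$, this gives the manuscript's constant.

**Corollary 2 (Additive error bound).** *Under the assumptions of Theorem 1, fix $\epsilon>0$.*

1. *If $n\ge1+\dfrac{e\log(2/\delta)}{mr(C_\sigma\kappa+\epsilon)}$, then with probability at least $1-\delta$,*
$$\frac{\Phi_{n,r}(A_\sigma[\mathbf X])}{r}\le C_\sigma\kappa+\epsilon.\tag{4}$$
2. *If $C_\sigma\kappa+\epsilon\ge4/\sigma$, and in particular if $\gamma\ge1$, then (1) implies (4) with probability at least $1-\delta$.*
3. *If $r\le C_1/2$, then (1) implies the printed inequality (2) with probability at least $1-\delta$.*

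*Remark 1.* The factor $(1+r/\sigma)^{2d-1}$ in (3) confirms an improvement that the manuscript's first remark announces without proof. For $r\le\sigma/(2d)$ this factor is at most $e$. Under our assumptions, we therefore also obtain the bound of Green et al. (2019, Theorem 3), with $4e$ as the universal constant.

*Remark 2.* Condition (B) is needed only because of the minimum in the denominator of $\Phi_{n,r}$. Without it, the same proof gives $\mathrm{cut}(A_\sigma)\le\beta\,\mathrm{vol}(A_\sigma)$ with probability at least $1-\delta/2$.

## 4. Implications and discussion

### 4.1. Examples

One family of densities on $\mathbb R$ shows that each correction is needed. For $0<h\le\sigma$, let

$$f_0(x)=\begin{cases}\tau_\sigma\min\{2,\ 3-|x|/\sigma\},&|x|\le2\sigma,\\[2pt] \tau_\sigma\Big(1-\big(\tfrac{|x|-2\sigma}{h}\big)^\gamma\Big)_+,&|x|>2\sigma.\end{cases}$$

Take $\tau=2\tau_\sigma$, so that $A=[-\sigma,\sigma]$, $A_\sigma=[-2\sigma,2\sigma]$ and $C_\sigma=8/\sigma$. Conditions (A1)–(A3) hold with $C_1=\tau_\sigma\sigma^{-\gamma}$.

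**Balance.** Let $\sigma=\gamma=1$, $h=r=1/100$ and $\tau_\sigma=1/(7+r)$. Then $f=f_0$ is a density, and

$$p(A_\sigma)\ge2\tau_\sigma^2\int_0^r(1-t/r)(r-t)\,dt=\tfrac23\tau_\sigma^2r^2,\qquad q(A_\sigma^c)=\tfrac12\tau_\sigma^2r^2.$$

Edge counts divided by $n^2$ have variance $O(1/n)$. So $\mathrm{cut}(A_\sigma)/\mathrm{vol}(A_\sigma^c)$, which is a lower bound on $\Phi_{n,r}$, converges in probability to a limit of at least $4/7$. With $\epsilon=1$, both (2) and (4) would give $\Phi_{n,r}\le17r=0.17$.

In the next two examples, $h=\sigma$ and $\tau_\sigma=1/(20\sigma)$, so $f_0$ has mass at most $9/20$. We form $f$ by placing the remaining mass in a triangular bump on $[10\sigma,10\sigma+r]$. Conditions (A1)–(A3) persist, and (B) holds because $q(A_\sigma^c)\ge(11/20)^2>(9/20)^2\ge q(A_\sigma)$.

**The low-noise term.** Let $\sigma=2$ and $r=\gamma=1$. Then $\tau_\sigma-r^{\gamma+1}/(\gamma+1)=1/40-1/2$, so the right side of (2) is negative for small $\epsilon$.

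**The sample size.** Let $\sigma=1$ and $r=1/20=C_1$, so that (2) and (4) coincide. Set $\epsilon=\gamma$ and $\delta=\gamma^2$, and let $\gamma\to0$. Since $\kappa=2\big(1-20^{-\gamma}/(\gamma+1)\big)$, the asserted bound is $O(\gamma)$. The least $n$ satisfying (1) is of order $\log(1/\gamma)$.

The event that $x_1\in[2-r/2,2]$ and $x_2\in(2,2+r/2]$ has probability at least $800^{-2}(1-40^{-\gamma})$. This is of order $\gamma$, so it eventually exceeds $\delta$. On this event the cut is nonempty, and $\Phi_{n,r}\ge n^{-2}\gg\gamma$. Thus (1) does not suffice in general, and $r\le C_1/2$ in Corollary 2 cannot be relaxed to $r\le C_1$.

## References

Andersen, R., Chung, F., and Lang, K. Local graph partitioning using PageRank vectors. In *FOCS*, pp. 475–486, 2006.

Anonymous. Local spectral clustering of density upper level sets. Manuscript submitted to ICML, n.d.

Chaudhuri, K. and Dasgupta, S. Rates of convergence for the cluster tree. In *NIPS 23*, pp. 343–351, 2010.

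Evans, L. C. and Gariepy, R. F. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

Fradelizi, M. and Marsiglietti, A. On the analogue of the concavity of entropy power in the Brunn–Minkowski theory. *Advances in Applied Mathematics*, 57:1–20, 2014.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Local spectral clustering of density upper level sets. arXiv:1911.09714, version of November 2019.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Statistical guarantees for local spectral clustering on random neighborhood graphs. *Journal of Machine Learning Research*, 22(247):1–71, 2021.

Hartigan, J. A. Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association*, 76:388–394, 1981.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

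Kneser, M. Über den Rand von Parallelkörpern. *Mathematische Nachrichten*, 5:241–251, 1951.

Nayar, P. Reverse isoperimetric inequalities for parallel sets. arXiv:2102.03680, 2021.

Stachó, L. L. On the volume function of parallel sets. *Acta Scientiarum Mathematicarum (Szeged)*, 38:365–374, 1976.

Zhu, Z. A., Lattanzi, S., and Mirrokni, V. S. A local algorithm for finding well-connected clusters. In *ICML*, pp. 396–404, 2013.

## Appendix A. Proofs

Write $u=r/\sigma\in(0,1)$. We use one textbook fact: an $L$-Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ increases outer Lebesgue measure by a factor of at most $L^d$ (Evans & Gariepy, 1992, Chapter 2).

### A.1. Volume of expansions

**Lemma 3.** *If $A\subset\mathbb R^d$ is nonempty and compact and $0<s<t$, then $\nu(A_t)\le(t/s)^d\,\nu(A_s)$.*

*Proof.* Let $\lambda=s/t$. For each $x\in A_t$, choose a nearest point $a_x\in A$ and set $Tx=\lambda x+(1-\lambda)a_x\in A_s$. Adding the inequalities $\|x-a_x\|^2\le\|x-a_y\|^2$ and $\|y-a_y\|^2\le\|y-a_x\|^2$ gives $\langle a_x-a_y,x-y\rangle\ge0$. Hence $\langle Tx-Ty,x-y\rangle\ge\lambda\|x-y\|^2$, and so $\|Tx-Ty\|\ge\lambda\|x-y\|$. Thus $T^{-1}$ is a $(1/\lambda)$-Lipschitz map from a subset of $A_s$ onto $A_t$. ∎

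### A.2. Edges that stay and edges that leave

**Lemma 4.** *Under (A1)–(A3),*

$$q(A_\sigma)\ge(2-u)^dm\qquad\text{and}\qquad p(A_\sigma)\le d\,u\,(1+u)^{2d-1}\kappa\;q(A_\sigma).$$

*Proof.* *Edges that stay.* Write the two ends of an edge as $z-h/2$ and $z+h/2$. This substitution has Jacobian one. If $z\in A_{\sigma-r/2}$ and $\|h\|\le r$, both ends lie in $A_\sigma$. By (A1) and Lemma 3,

$$q(A_\sigma)\ \ge\ \tau_\sigma^2\,\nu_dr^d\,\nu(A_{\sigma-r/2})\ \ge\ \tau_\sigma^2\,\nu_dr^d\,(1-u/2)^d\,\nu(A_\sigma)=(2-u)^dm.\tag{5}$$

*Edges that leave.* The outer end of such an edge lies in the shell $H=\{y:0<\rho(y,A_\sigma)\le r\}$. Because $r<\sigma$, the inner end lies in $A_\sigma\setminus A$, where $f<\tau$ by (A3). Therefore $p(A_\sigma)\le\tau\nu_dr^d\,P(H)$.

For $0\le t\le r$, Lemma 3 and the mean value theorem give

$$\nu\{y:0<\rho(y,A_\sigma)\le t\}\le\big[(1+t/\sigma)^d-1\big]\nu(A_\sigma)\le Kt,\qquad K:=\frac d\sigma(1+u)^{d-1}\nu(A_\sigma).$$

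The function $g(t)=\tau_\sigma-C_1t^\gamma$ is nonnegative and decreasing on $[0,r]$. For $s>0$, let $t_s$ be the length of the interval $\{t\in[0,r]:g(t)\ge s\}$. By (A2), any $y\in H$ with $f(y)\ge s$ has $\rho(y,A_\sigma)\le t_s$. Hence

$$P(H)=\int_0^\infty\nu\{y\in H:f(y)\ge s\}\,ds\ \le\ K\int_0^\infty t_s\,ds=K\int_0^rg(t)\,dt=Kr\Big(\tau_\sigma-\frac{C_1r^\gamma}{\gamma+1}\Big).$$

It follows that

$$p(A_\sigma)\le d\,u\,(1+u)^{d-1}\kappa\cdot\tau_\sigma^2\,\nu_dr^d\,\nu(A_\sigma).$$

Divide by (5), and use $(1-u/2)^{-1}\le1+u$. ∎

### A.3. From the population to the sample

**Lemma 5.** *Let $S$ be measurable, $n\ge2$ and $0<\beta<1$. If $p=p(S)$ and $q=q(S)$ satisfy $4p\le\beta q$, then*

$$\mathbb P\big(\mathrm{cut}(S)>\beta\,\mathrm{vol}(S)\big)\le\exp\big(-(n-1)\beta q/e\big).$$

*Proof.* Give a pair of sample points the score $Z=1-\beta$ if it is an edge with exactly one end in $S$, the score $Z=-2\beta$ if it is an edge with both ends in $S$, and the score $Z=0$ otherwise. The scores of all pairs sum to $\mathrm{cut}(S)-\beta\,\mathrm{vol}(S)$. Since $1-e^{-2\beta}=2e^{-\beta}\sinh\beta\ge2\beta e^{-\beta}$,

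$$\mathbb Ee^Z-1=2p\,(e^{1-\beta}-1)-q\,(1-e^{-2\beta})\ \le\ -\beta q\Big[\frac12+\Big(2-\frac e2\Big)e^{-\beta}\Big]\ \le\ -\frac{2\beta q}{e}.$$

For a set $M$ of $N=\lfloor n/2\rfloor$ disjoint pairs of indices, let $W_M$ be the sum of their scores. These $N$ scores are independent. By symmetry, the average $\overline W$ of $W_M$ over all such $M$ is a positive multiple of $\mathrm{cut}(S)-\beta\,\mathrm{vol}(S)$. The inequalities of Markov and Jensen give

$$\mathbb P(\overline W>0)\le\mathbb Ee^{\overline W}\le(\mathbb Ee^Z)^N\le\exp(-2N\beta q/e),$$

and $2N\ge n-1$. ∎

### A.4. Proof of Theorem 1

Since $\Phi_{n,r}\le1$, we may assume $\beta<1$. Write $q=q(A_\sigma)$. By Lemma 4, (3) and (B),

$$4p(A_\sigma)\le\beta q\le\beta\,q(A_\sigma^c).$$

So Lemma 5 applies to both $A_\sigma$ and its complement, and

$$\mathbb P\big(\Phi_{n,r}(A_\sigma[\mathbf X])>\beta\big)\le2\exp\big(-(n-1)\beta q/e\big).$$

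It remains to check that $(n-1)\beta q\ge e\log(2/\delta)$. In case (a), this follows from $q\ge m$.

In case (b), $u\le\beta/4<1/4$, so $q\ge7m/4$. The set $A_\sigma$ has probability at most one and contains a ball of radius $\sigma$, so $\tau_\sigma\nu_d\sigma^d\le\tau_\sigma\nu(A_\sigma)\le1$. Hence $m\le(u/2)^d\le\beta/8<1/8$. In particular $n\ge16\log2>11$, and

$$(n-1)\beta q\ \ge\ \frac{11n}{12}\cdot8m\cdot\frac{7m}{4}\ \ge\ \frac{77}{24}\log(2/\delta)\ >\ e\log(2/\delta).\qquad∎$$

### A.5. Proof of Corollary 2

Every $\beta\ge rC_\sigma\kappa$ satisfies (3), and (1) implies $n\ge\log(2/\delta)/(2m)^2$. Parts 1 and 2 are therefore cases (a) and (b) of Theorem 1 with $\beta=r(C_\sigma\kappa+\epsilon)$. If $\gamma\ge1$, then $\kappa\ge1/2$, and $C_\sigma\ge8/\sigma$ gives $C_\sigma\kappa\ge4/\sigma$.

For part 3, $r\le C_1/2$ gives $r^{\gamma+1}\le C_1r^\gamma/2\le\tau_\sigma/2$. The right side of (2) is then at least both $C_\sigma\kappa$ and $C_\sigma/2\ge4/\sigma$. Apply case (b) with $\beta$ equal to $r$ times that right side. ∎
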